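# The Best Possible Performance of Linear Discriminant Analysis under Stationary Gaussian Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation among training points can lower the error of linear discriminant analysis (LDA). This paper determines by how much, when the points come from two jointly stationary Gaussian processes with prescribed $p$-variate marginals. The covariance sequence, the sampling times and the class sizes are all free. The answer changes at dimension four. For $p\le4$, three suitably correlated points per class make LDA equal to the Bayes classifier almost surely, whatever the class means. For $p\ge5$, no finite sample does so. The smallest excess error attainable with $N$ points, uniformly over the direction of the mean difference, is then asymptotic to

$$\frac{\Delta\,\phi(\Delta/2)}{4N}\cdot\frac{p(p-4)}{2(p+2)},$$

where $\Delta$ is the Mahalanobis distance. Moving-average processes built from quaternion multiplication approach this value. Sharp thresholds and constants are also found for mutually independent processes and for the correlation structures of the classical literature.

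**Keywords:** Linear discriminant analysis; Correlated training data; Expected error; Stationary Gaussian processes; Antithetic sampling; Quaternions

## 1. Introduction

Dependence in a training set is usually regarded as a loss of information, but it can also be a gain. Zollanvari, Hua and Dougherty [1] computed the expected error of univariate LDA trained on two Gaussian processes, which may be correlated with each other. In one of their examples, three correlated points per class perform as well as nine independent ones. This raises the question answered here: *if the class distributions are fixed and the dependence is as favorable as possible, how many independent points can a correlated point be worth?*

Work on LDA with correlated training data goes back to Basu and Odell [2]. McLachlan [3], Tubbs [4], and Lawoko and McLachlan [5] derived asymptotic error rates under equicorrelation and serial correlation. Later studies treat spatial dependence [6] and Bayesian classification with vector autoregressive data [7]. These works evaluate a given dependence structure or design a classifier for it. We know of none that optimizes the error of LDA over the structure itself.

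A second related subject is variance reduction. Antithetic sampling [8] can remove all the noise from a sample mean, and it has been extended to orthogonal transformations [9] and to designed Gaussian batches [10]. This settles our question in one dimension, where LDA uses only the sample means. In higher dimensions the pooled covariance matters as well. The closest result on that side is by Duncan, Lelièvre and Pavliotis [11]. They optimize the skew-symmetric drift of a linear diffusion for a given quadratic observable, and find that the variance reduction is in general limited. The use of rotation to reduce variance comes from that literature. Our problem requires control of all traceless quadratic observables at once, over all pairs of jointly stationary Gaussian processes.

The main tool is a sharp finite-sample inequality for the scatter matrix of such a pair (Theorem 4). It gives the dimensions in which LDA can be exactly optimal (Theorem 5) and the best error constant in all other dimensions (Theorem 6). Correlation between the classes, which the model of [1] allows, raises the critical dimension from two to four. Above dimension four it more than halves the best constant. We then apply the results to autoregressive and moving-average models.

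## 2. Linear Discriminant Analysis: Independent Sampling

The populations are $N(\mu_0,\Sigma)$ and $N(\mu_1,\Sigma)$ in $\mathbb R^p$, with equal prior probabilities. Class $a\in\{0,1\}$ supplies training points $X^a_t$, $t\in T^a$. Put $n_a=|T^a|\ge1$ and $N=n_0+n_1$. With sample means $\bar X^a$ and pooled sample covariance $\hat\Sigma$, LDA assigns $x$ to class 0 when

$$W(x)=\Big(x-\frac{\bar X^0+\bar X^1}{2}\Big)^T\hat\Sigma^{-1}(\bar X^0-\bar X^1)>0 .$$

The true error is evaluated on a test point independent of the training set.

Write $X^a_t=\mu_a+LZ^a_t$, where $LL^T=\Sigma$ is nonsingular. Write also $L^{-1}(\mu_0-\mu_1)=\Delta u$, with $\Delta>0$ and $|u|=1$. LDA is affine equivariant, so its true error $\varepsilon(u)$ depends only on $\Delta$, $u$ and the vectors $Z^a_t$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The Bayes error is $\varepsilon^*=\Phi(-\Delta/2)$, and the expected excess error is

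$$\mathcal E(u)=E[\varepsilon(u)]-\varepsilon^* .$$

For independent sampling with $n_0=n_1$, the classical expansion [12] gives

$$N\mathcal E(u)\to\gamma_\Delta\kappa^I,\qquad \gamma_\Delta=\frac{\Delta\,\phi(\Delta/2)}4,\qquad \kappa^I=p+\frac{4(p-1)}{\Delta^2}.\tag{1}$$

Throughout, $\|G\|$ is the Frobenius norm, $G^\circ=G-(\operatorname{tr}G/p)I$, and $\Pi_u=I-uu^T$. The measure $du$ is the uniform probability on the unit sphere. The positive constants $c$ and $C$ may change from line to line and depend only on $p$ and $\Delta$.

## 3. Performance of LDA under the Most Favorable Gaussian Dependence

**Definition 1.** A *scheme* consists of finite nonempty sets $T^0,T^1\subset\mathbb Z$ and jointly Gaussian vectors $Z^a_t\sim N(0,I_p)$, $t\in T^a$, for which $\hat\Sigma$ is almost surely invertible. Their joint covariance may be singular. The average and worst-case excess errors of the scheme are

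$$\mathcal E^{\rm av}=\int\mathcal E(u)\,du,\qquad \mathcal E^{\max}=\sup_u\mathcal E(u).$$

We require one scheme to serve all directions $u$, since tailoring it to a single $u$ would presuppose the direction that LDA is meant to learn.

**Definition 2.** We consider three families of schemes.

- $\mathcal C_4$: the $Z^a_t$ are sampled from two jointly stationary Gaussian processes on $\mathbb Z$. We then write $\Gamma^{ab}(h)=E[Z^a_{t+h}(Z^b_t)^T]$, and $\Gamma(h)$ for the $2p\times2p$ matrix with these blocks.
- $\mathcal C_2$: as in $\mathcal C_4$, with the two processes independent of each other.
- $\mathcal C_1$: every matrix $E[Z^a_s(Z^b_t)^T]$ is symmetric. Stationarity is not required.

The subscript will turn out to be the critical dimension. The associated constants are

$$\kappa_1=p-1,\qquad \kappa_2=\frac{p(p-2)_+}{p+2},\qquad \kappa_4=\frac{p(p-4)_+}{2(p+2)}.\tag{2}$$

**Remark 1.** The family $\mathcal C_1$ contains the equicorrelated and serially correlated structures listed in the appendix of [1]. It also contains every scheme in which the covariance of the training set is the Kronecker product of a correlation matrix and $\Sigma$.

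### 3.1. True error and the sample moments

Define

$$m=\frac{\bar Z^0+\bar Z^1}2,\qquad \xi=\bar Z^0-\bar Z^1,\qquad M=\sum_a\sum_{t\in T^a}Z^a_t(Z^a_t)^T,$$

$$\rho^2=E\big[\,|\bar Z^0|^2+|\bar Z^1|^2+\|M/N-I\|^2\big].$$

We first need the usual second-order expansion of the error, with a remainder that is uniform over all schemes.

**Lemma 1.** For every scheme and every $u$,

$$\Big|\,\mathcal E(u)-\gamma_\Delta E\Big[(u^Tm)^2+\frac{|\Pi_u\xi|^2}{\Delta^2}+\frac{|\Pi_uMu|^2}{N^2}\Big]\Big|\le C\rho^3 .\tag{3}$$

All proofs are collected in the Appendix. By *consecutive sampling* we mean $T^0=\{1,\dots,\lceil N/2\rceil\}$ and $T^1=\{1,\dots,\lfloor N/2\rfloor\}$.

**Corollary 2.** Fix a jointly stationary Gaussian pair with $\sum_h\|\Gamma(h)\|<\infty$, whose consecutive samples are schemes for large $N$. Put

$$F^{ab}=\sum_h\Gamma^{ab}(h),\qquad Q_u(G)=(u^TGu)\operatorname{tr}(\Pi_uG)+u^TG\Pi_uGu .$$

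Under consecutive sampling, $N\mathcal E(u)\to\gamma_\Delta K(u)$ uniformly in $u$, where

$$K(u)=\sum_{a,b}\Big[\frac12u^TF^{ab}u+\frac{2(-1)^{a+b}}{\Delta^2}\operatorname{tr}(\Pi_uF^{ab})+\frac12\sum_hQ_u(\Gamma^{ab}(h))\Big].\tag{4}$$

For independent sampling, (4) reduces to (1).

A lower bound must also cover processes that do not mix or that vary with $N$, for which $\rho$ need not be small. The next lemma deals with them.

**Lemma 3.** If $p\ge2$, every scheme satisfies

$$E\big[\,|\bar Z^0|^2+|\bar Z^1|^2+\|M^\circ\|^2/N^2\big]\le C\,\mathcal E^{\rm av}.$$

### 3.2. A sharp inequality for the scatter matrix

Rescaling $\hat\Sigma$ does not affect LDA, so the relevant part of $M$ is $M^\circ$.

**Theorem 4.** Let $d\in\{1,2,4\}$ and $p>d$. Every scheme in $\mathcal C_d$ satisfies

$$E\|M^\circ\|^2\ge(p+2)\kappa_dN,\qquad \operatorname{Var}(\operatorname{tr}M)\le20\,E\|M^\circ\|^2 .\tag{5}$$

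In particular, two jointly stationary processes, observed at any times, satisfy $E\|M^\circ\|^2\ge Np(p-4)/2$.

### 3.3. Best expected performance of LDA

Call a scheme *perfect* if $\varepsilon(u)=\varepsilon^*$ almost surely for every $u$.

**Theorem 5.** Let $d\in\{1,2,4\}$. The family $\mathcal C_d$ contains a perfect scheme if and only if $p\le d$. More precisely:

(a) If $p\le d$ and $n\ge3$, there is a scheme in $\mathcal C_d$ with $n_0=n_1=n$ that is perfect for all $\Delta$.

(b) If $p>d$, every scheme in $\mathcal C_d$ has $\mathcal E^{\rm av}\ge c/N$.

For $p=4$, six points therefore suffice. This is the least number for which $\hat\Sigma$ can be invertible. The schemes in (a) have singular joint covariance, whereas [1] assumes positive definiteness. Mixing in a little independent white noise restores that assumption. By bounded convergence, the expected error then stays arbitrarily close to $\varepsilon^*$.

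The main result identifies the best constant in every dimension.

**Theorem 6.** Let $d\in\{1,2,4\}$, $p\ge1$ and $\Delta>0$.

(a) Every scheme in $\mathcal C_d$, with any class sizes and sampling times, satisfies

$$\mathcal E^{\rm av}\ge\frac{\gamma_\Delta\kappa_d}{N}-\frac{C}{N^{3/2}} .$$

(b) For every $\eta>0$ there is a Gaussian moving-average pair of finite order, with positive definite spectral density and not depending on $N$, whose consecutive samples belong to $\mathcal C_d$ for $N\ge p+2$ and satisfy

$$\limsup_{N\to\infty}N\mathcal E^{\max}\le\gamma_\Delta(\kappa_d+\eta).$$

Consequently, with infima taken over the schemes in $\mathcal C_d$ that have $N$ points,

$$\lim_{N\to\infty}N\inf\mathcal E^{\rm av}=\lim_{N\to\infty}N\inf\mathcal E^{\max}=\gamma_\Delta\kappa_d .\tag{6}$$

Comparing (6) with (1) answers the question of the Introduction. Asymptotically, a correlated point can be worth up to $\kappa^I/\kappa_d$ independent points and no more.

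**Remark 2.** The obstruction for $p\ge5$ needs both stationarity and joint Gaussianity.

Without stationarity, let each class consist of the vectors $gz$, where $z\sim N(0,I_p)$ and $g$ ranges over the signed permutation matrices.

Without joint Gaussianity, take $Z^a_t=\chi\,OU^te_1$ for $t=1,\dots,2p$. Here $U$ is the signed cyclic shift with $U^p=-I$, the matrix $O$ is Haar distributed on the orthogonal group, and $\chi$ is an independent chi variable with $p$ degrees of freedom. This process is stationary and has $N(0,I_p)$ marginals.

In both examples $\bar Z^a=0$ and $M$ is a positive multiple of $I$, so LDA is the Bayes classifier in every dimension.

## 4. Applications

### 4.1. First-order autoregressive model

Let $p$ be a multiple of four, and view $\mathbb R^p$ as a space of quaternion vectors. Let $A$ and $B$ be left multiplication by the units $\mathbf i$ and $\mathbf j$. Then $A$, $B$ and $AB=-BA$ are orthogonal and skew-symmetric. For $|\psi|<1$ and standard Gaussian white noise $\zeta_t$, consider the stationary pair

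$$Z^0_t=\psi AZ^0_{t-1}+\sqrt{1-\psi^2}\,\zeta_t,\qquad Z^1_t=BZ^0_t .\tag{7}$$

**Corollary 7.** In model (7), for every $u$,

$$K(u)=\frac{1-\psi^2}{1+\psi^2}\Big(1+\frac{4(p-1)}{\Delta^2}\Big)+\frac{(p-2)(1+\psi^4)-4\psi^2}{1-\psi^4}.\tag{8}$$

For $p=4$ this equals $(3+12/\Delta^2)(1-\psi^2)/(1+\psi^2)$, which tends to zero as $|\psi|\to1$. An unbounded gain in dimension four is thus available within the AR(1) model. For larger $p$, the last term of (8) has the positive minimum $\sqrt{p(p-4)}$.

### 4.2. Moving-average models

Moving averages approach the optimum by Theorem 6(b), but their order must grow with the dimension.

**Corollary 8.** Let $p\ge5$. A scheme in $\mathcal C_4$ with $\Gamma(h)=0$ for $|h|>q$ satisfies

$$\mathcal E^{\rm av}\ge\frac{\gamma_\Delta(p-4q-2)}N-\frac{C}{N^{3/2}} .$$

Since $\kappa_4<p/2$, approaching the optimum requires $q>(p-4)/8$.

## 5. Numerical Examples

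Take $\Delta=2$, the separation in the example of [1] mentioned in the Introduction. Then $\kappa^I=2p-1$. The table gives $\kappa^I/\kappa_d$, the supremum of the asymptotic number of independent points that one correlated point can replace.

| $p$ | Symmetric ($\mathcal C_1$) | Independent stationary ($\mathcal C_2$) | Jointly stationary ($\mathcal C_4$) |
|---|---|---|---|
| 1 | ∞ | ∞ | ∞ |
| 2 | 3 | ∞ | ∞ |
| 3 | 2.5 | 8.33 | ∞ |
| 4 | 2.33 | 5.25 | ∞ |
| 5 | 2.25 | 4.2 | 25.2 |
| 10 | 2.11 | 2.85 | 7.6 |
| limit as $p\to\infty$ | 2 | 2 | 4 |

For general $\Delta$, the last row reads $1+4/\Delta^2$, $1+4/\Delta^2$ and $2(1+4/\Delta^2)$. The common factor comes from removing the noise in the sample means. The further factor of two requires correlation between the classes.

## 6. Conclusion

Stationary Gaussian dependence can eliminate the estimation error of LDA in up to four dimensions and in no higher dimension. Beyond four, the best excess error is given by (6). Unequal class sizes and irregular sampling times cannot improve its leading term.

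These results concern fixed $p$, equal priors and an independent test point. They do not determine the optimum when $p$ grows in proportion to $N$. If unequal class proportions are prescribed, Theorem 6(a) still holds, but we do not claim that it is attained.

## Appendix

### Standard facts

For a real $p\times p$ matrix $G$,

$$\int u^TGu\,du=\frac{\operatorname{tr}G}p,\qquad \int(u^TGu)^2du=\frac{(\operatorname{tr}G)^2+\operatorname{tr}(G^2)+\|G\|^2}{p(p+2)}.$$

Since $Q_u(G)=(u^TGu)\operatorname{tr}G+u^TG^2u-2(u^TGu)^2$, it follows that

$$\bar Q(G):=\int Q_u(G)\,du=\frac{(\operatorname{tr}G)^2+\operatorname{tr}(G^2)-\frac2p\|G\|^2}{p+2}.\tag{9}$$

For symmetric $G$, the same moments give

$$\int|\Pi_uGu|^2du=\frac{\|G^\circ\|^2}{p+2}.\tag{10}$$

A polynomial $g$ of degree at most two in jointly Gaussian variables satisfies $E[g^4]\le81(E[g^2])^2$, by hypercontractivity [13]. By Minkowski's inequality, any finite sum $Y$ of squares of such polynomials satisfies

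$$E[Y^2]\le81(EY)^2 .\tag{11}$$

### Proof of Lemma 1

By equivariance, take $L=I$ and $\mu_0=-\mu_1=\Delta u/2$. Up to a positive factor, $\hat\Sigma$ equals

$$S=\frac MN-\sum_a\frac{n_a}N\bar Z^a(\bar Z^a)^T .\tag{12}$$

Let $v$ be the unit vector along $S^{-1}(u+\xi/\Delta)$. It is defined almost surely, because $\xi$ is a centered Gaussian vector. Put $x=u^Tv$ and $y=v^Tm$. Then

$$\varepsilon(u)=\frac12-\frac12\Big[\Phi\Big(y+\frac{\Delta x}2\Big)-\Phi\Big(y-\frac{\Delta x}2\Big)\Big].$$

On $[-1,1]\times\mathbb R$ this function is smooth and even in $y$. It attains its minimum $\varepsilon^*$ only at $(1,0)$, and it tends to $1/2$ as $|y|\to\infty$, uniformly in $x$. Its Taylor expansion at $(1,0)$ is

$$\varepsilon^*+\gamma_\Delta\big(2(1-x)+y^2\big)+O\big((1-x)^2+y^4\big).$$

Set $D^2=2(1-x)+y^2=|v-u|^2+(v^Tm)^2$. These properties give, everywhere,

$$|\varepsilon(u)-\varepsilon^*-\gamma_\Delta D^2|\le CD^4,\qquad \varepsilon(u)-\varepsilon^*\ge c\min(1,D^2).\tag{13}$$

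Let $H=M/N-I$ and $r^2=|\bar Z^0|^2+|\bar Z^1|^2+\|H\|^2$. For $r$ below a small constant $r_0(p,\Delta)$, we have $S^{-1}=I-H+O(r^2)$, and so

$$v=u+\Pi_u(\xi/\Delta-Hu)+O(r^2).$$

Together with (13), this yields

$$\Big|\varepsilon(u)-\varepsilon^*-\gamma_\Delta\big[(u^Tm)^2+|\Pi_u(\xi/\Delta-Hu)|^2\big]\Big|\le Cr^3 .$$

The bound also holds for $r\ge r_0$, since the left side is at most $C(1+r^2)$.

Now take expectations. By (11), $E[r^3]\le27\rho^3$. The cross term $\xi^T\Pi_uHu$ is odd in the $Z^a_t$, so its mean is zero. Finally, $\Pi_uHu=\Pi_uMu/N$. ∎

### Proof of Corollary 2

For fixed $h$, the number of pairs $(s,t)\in T^a\times T^b$ with $s-t=h$ is $N/2+O(1)$, and it never exceeds $N$. Dominated convergence gives $NE[\bar Z^a(\bar Z^b)^T]\to2F^{ab}$, which yields the first two terms of (4).

The variables $u^TZ^a_t$ and $\Pi_uZ^a_t$ are uncorrelated. Isserlis' formula for Gaussian fourth moments therefore gives

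$$E|\Pi_uMu|^2=\sum_{a,b}\ \sum_{s\in T^a,\,t\in T^b}Q_u(\Gamma^{ab}(s-t)),$$

which yields the third term. All these limits are uniform in $u$.

Isserlis' formula also gives $E\|M-NI\|^2\le CN\sum_h\|\Gamma(h)\|^2$. Hence $\rho^2=O(1/N)$, and the remainder in (3) is negligible. ∎

### Proof of Lemma 3

Keep the notation of the proof of Lemma 1, and put $J=\int\min(1,D^2)\,du$. By (13), $EJ\le C\mathcal E^{\rm av}$. We first show that there is $j_0(p,\Delta)\in(0,1)$ such that, for every realization with $S$ invertible,

$$J\le j_0\ \Longrightarrow\ \frac{\|S^\circ\|^2}{(\operatorname{tr}S)^2}+|\xi|^2+|m|^2\le CJ .\tag{14}$$

Let $V$ be the positive multiple of $S^{-1}$ for which $w=V\xi/\Delta$ satisfies $\|V\|^2+|w|^2=1$. Then $v=(Vu+w)/|Vu+w|$ and $|Vu+w|^2\le2$. We have $|\Pi_uv|\le|v-u|\le2$, and $w^T\Pi_uVu$ is odd in $u$. Thus (10) gives

$$J\ge\frac18\int|\Pi_u(Vu+w)|^2du=\frac18\Big[\frac{\|V^\circ\|^2}{p+2}+\Big(1-\frac1p\Big)|w|^2\Big].$$

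For small $J$ it follows that $w=O(\sqrt J)$ and, since $V$ is positive definite, $V=p^{-1/2}I+O(\sqrt J)$. This bounds the first two terms in (14). It also gives $|v-u|\le1/4$ for all $u$, provided $j_0$ is small.

The set of $u$ with $|u^Tm|\ge|m|/2$ has measure at least $c$, and on it $|v^Tm|\ge|m|/4$. So $J\ge c\min(1,|m|^2/16)$, which proves (14) after decreasing $j_0$.

Let $Y$ be the random variable whose mean is bounded in the lemma. Convexity gives $EY\le C$ for every scheme, so we may assume $1000\,EJ\le j_0$. Since $E[\operatorname{tr}S]\le p$, Markov's inequality shows that the event

$$\{J\le1000\,EJ,\ \ \operatorname{tr}S\le1000p\}$$

has probability at least $0.998$. On this event, (12) and (14) give $Y\le C\,EJ$.

By (11) and the Paley–Zygmund inequality, $P(Y\ge EY/2)\ge1/324>0.002$. The two events intersect, and hence $EY\le C\,EJ\le C\mathcal E^{\rm av}$. ∎

### Proof of Theorem 4

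For each pair of classes $(a,b)$, write $G=E[Z^a_s(Z^b_t)^T]$ and define

$$\alpha_{ab}=\sum(\operatorname{tr}G)^2,\qquad \beta_{ab}=\sum\|G\|^2,\qquad \tau_{ab}=\sum\operatorname{tr}(G^2),$$

with sums over $s\in T^a$ and $t\in T^b$. These quantities are symmetric in $(a,b)$. Let $\alpha,\beta,\tau$ be their totals over the four pairs, and let $M^a$ be the contribution of class $a$ to $M$. Isserlis' formula gives

$$E\|M-NI\|^2=\alpha+\tau,\qquad \operatorname{Cov}(\operatorname{tr}M^a,\operatorname{tr}M^b)=2\beta_{ab}.$$

Therefore

$$E\|M^\circ\|^2=\alpha+\tau-\frac{2\beta}p,\qquad \operatorname{Var}(\operatorname{tr}M)=2\beta .\tag{15}$$

The terms that pair a point with itself show that $\alpha\ge Np^2$ and $\beta\ge Np$.

**The family $\mathcal C_1$.** Here $\tau=\beta$ and $p\ge2$, so

$$E\|M^\circ\|^2=\alpha+(1-2/p)\beta\ge N(p+2)(p-1).$$

Let $\tilde Z$ be an independent copy of the sample, and put $\tilde M=\sum_{a,t}Z^a_t(\tilde Z^a_t)^T$. Direct expansion gives $E\|\tilde M-\tilde M^T\|^2=2(\alpha-\tau)$. Hence $\beta=\tau\le\alpha\le E\|M^\circ\|^2$, which proves (5).

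**Reduction for $\mathcal C_2$ and $\mathcal C_4$.** It suffices to prove

$$2\beta\le d(\alpha+\tau),\qquad \alpha+\tau\ge\frac{2\alpha}d .\tag{16}$$

Indeed, (15) then gives

$$E\|M^\circ\|^2\ge\Big(1-\frac dp\Big)(\alpha+\tau)\ge\frac2dNp(p-d)=(p+2)\kappa_dN .$$

It also gives $2\beta\le\frac{dp}{p-d}E\|M^\circ\|^2\le20E\|M^\circ\|^2$.

**A consequence of stationarity.** By the spectral representation of a stationary covariance sequence [14],

$$\Gamma(h)=\int e^{ih\omega}f(\omega)\,\nu(d\omega),$$

where $\nu$ is a finite measure and $f(\omega)$ is positive semidefinite with trace one. Write $f=\sum_{r=1}^{2p}g_rg_r^*$, where the $g_r$ are the columns of $f^{1/2}$. Let $x=(\omega,r)$, and let $dx$ be the product of $\nu$ and counting measure. Split $g_r(\omega)$ into halves $y_0(x),y_1(x)\in\mathbb C^p$. Then

$$\Gamma^{ab}(h)=\int e^{ih\omega}\,y_a(x)y_b(x)^*\,dx .\tag{17}$$

For two points $x,x'$, define the matrices

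$$R_a=\Big(\sum_{t\in T^a}e^{it(\omega-\omega')}\Big)\,y_a(x)y_a(x')^* .$$

Each has rank at most one. The entries of $\Gamma$ are real, so in a product of two entries we may use (17) for the first and its complex conjugate for the second. With $G=\Gamma^{ab}(s-t)$, this gives

$$\sum_{s\in T^a,\,t\in T^b}G_{jk}G_{j'k'}=\iint(R_a)_{jj'}\overline{(R_b)_{kk'}}\;dx\,dx' .$$

Contract the indices, and write $\langle\cdot,\cdot\rangle$ for the Hermitian Frobenius product. We obtain

$$\alpha_{ab}=\iint\langle R_a,R_b\rangle,\qquad \beta_{ab}=\iint\operatorname{tr}R_a\,\overline{\operatorname{tr}R_b},\qquad \tau_{ab}=\iint\langle R_a,R_b^T\rangle .\tag{18}$$

For any complex vectors $y,z$, we have $\langle yz^*,(yz^*)^T\rangle=|y^Tz|^2$. Hence

$$\tau_{00}\ge0,\qquad\tau_{11}\ge0 .\tag{19}$$

We will also use $|\operatorname{tr}X|^2\le\operatorname{rank}(X)\|X\|^2$, which holds for every complex square matrix $X$.

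**The family $\mathcal C_2$.** By (18),

$$\iint\|R_a+R_a^T\|^2=2(\alpha_{aa}+\tau_{aa}),\qquad\iint|\operatorname{tr}(R_a+R_a^T)|^2=4\beta_{aa}.$$

The matrix $R_a+R_a^T$ has rank at most two, so $\beta_{aa}\le\alpha_{aa}+\tau_{aa}$. All terms with $a\ne b$ vanish by independence. Summing over $a$ and using (19) proves (16).

**The family $\mathcal C_4$.** Let $R=R_0+R_1$. By (18),

$$\iint\|R+R^T\|^2=2(\alpha+\tau),\qquad\iint|\operatorname{tr}(R+R^T)|^2=4\beta .$$

The rank is now at most four, so $\beta\le2(\alpha+\tau)$. This is the first inequality in (16).

For the second, $\operatorname{Var}(\operatorname{tr}M^0-\operatorname{tr}M^1)\ge0$ gives $\beta_{00}+\beta_{11}\ge2\beta_{01}$, that is, $\beta\ge4\beta_{01}$. Also $\tau_{01}\ge-\beta_{01}$, because $\operatorname{tr}(G^2)\ge-\|G\|^2$. Combining these with (19),

$$\tau\ge2\tau_{01}\ge-2\beta_{01}\ge-\frac\beta2\ge-(\alpha+\tau).$$

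Hence $\alpha+\tau\ge\alpha/2$. ∎

### Proof of Theorem 5

Part (b) follows from Lemma 3 and Theorem 4.

For (a), first let $p=d=4$, with $A,B$ as in Section 4.1. Take $z\sim N(0,I_4)$ and $\omega=2\pi/n$, and set

$$Z^0_t=e^{t\omega A}z=\cos(t\omega)\,z+\sin(t\omega)\,Az,\qquad Z^1_t=BZ^0_t .$$

Each of these vectors is $N(0,I_4)$. A time shift replaces $z$ by $e^{\omega A}z$, which has the same law, so the pair is jointly stationary.

Sample at $t=1,\dots,n$. Since $n\ge3$, both $\sum_te^{it\omega}$ and $\sum_te^{2it\omega}$ vanish. Thus $\bar Z^0=\bar Z^1=0$, and

$$M=\frac n2\sum_{U\in\{I,A,B,BA\}}Uzz^TU^T=\frac n2|z|^2I .$$

The last equality is the classical fact that $z,Az,Bz,BAz$ are orthogonal and of equal length. In the notation of the proof of Lemma 1, we get $v=u$ and $m=0$. So $\varepsilon(u)=\varepsilon^*$ almost surely.

For $p=d=2$, let $A$ be the quarter turn of the plane. Take $Z^a_t=e^{t\omega A}z_a$, with $z_0,z_1$ independent and standard normal. The same calculation applies to each class.

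For $p<d$, keep the first $p$ coordinates of the $d$-dimensional scheme. For $p=d=1$, keep one coordinate of either scheme, noting that all $1\times1$ matrices are symmetric. ∎

### Proof of Theorem 6

**(a)** There is nothing to prove if $\mathcal E^{\rm av}\ge\gamma_\Delta\kappa_d/N$, which covers the case $p\le d$. Otherwise, the second inequality in (5) and Lemma 3 give

$$\rho^2=E\Big[|\bar Z^0|^2+|\bar Z^1|^2+\frac{\|M^\circ\|^2}{N^2}\Big]+\frac{\operatorname{Var}(\operatorname{tr}M)}{pN^2}\le C\mathcal E^{\rm av}\le\frac CN .$$

Average (3) over $u$, discard the two nonnegative terms involving $m$ and $\xi$, and use (10):

$$\mathcal E^{\rm av}\ge\frac{\gamma_\Delta\,E\|M^\circ\|^2}{(p+2)N^2}-\frac C{N^{3/2}} .$$

The first inequality in (5) completes the proof of (a).

**(b)** Suppose first that $p\ge d$, and fix $\theta\in(0,1)$. We construct a bounded, positive semidefinite $2p\times2p$ spectral density $f$. It will vanish for $|\omega|\le(1-\theta)\pi$ and satisfy $f(-\omega)=\overline{f(\omega)}$. Then

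$$\Gamma(h)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$$

is the covariance sequence of a real stationary Gaussian pair. We will arrange that

$$\Gamma^{aa}(0)=I,\qquad\frac12\sum_{a,b}\sum_hQ_u(\Gamma^{ab}(h))=\frac{\kappa_d}\theta\quad\text{for every }u.\tag{20}$$

It is enough to define $f$ on $\Omega=((1-\theta)\pi,\pi)$. Since $Q_u$ is a real quadratic form, Parseval's identity gives

$$\sum_hQ_u(\Gamma^{ab}(h))=\frac1\pi\int_\Omega\big[Q_u(\operatorname{Re}f^{ab})+Q_u(\operatorname{Im}f^{ab})\big]d\omega,\tag{21}$$

where real and imaginary parts are taken entrywise.

For $d=1$, take $f=I_{2p}/\theta$ on $\Omega$. Then (20) holds because $Q_u(I)=p-1$.

For $d=2,4$, let $P$ be the projection onto the first $d$ coordinates. Take the $d\times d$ matrices $A$ and, if $d=4$, $B$ from the proof of Theorem 5, and extend them by zero to $\mathbb R^p$. The matrix $P-iA$ is Hermitian with eigenvalues $0$ and $2$. Define the positive semidefinite matrices

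$$\Lambda=\begin{pmatrix}P-iA&0\\0&P-iA\end{pmatrix}\qquad(d=2),$$

$$\Lambda=\begin{pmatrix}I\\B\end{pmatrix}(P-iA)\begin{pmatrix}I&B^T\end{pmatrix}=\begin{pmatrix}P-iA&-B+iAB\\B-iBA&P+iA\end{pmatrix}\qquad(d=4).$$

Choose a measurable map $\omega\mapsto O(\omega)$ that carries the uniform law on $\Omega$ to Haar measure on the orthogonal group. Such a map exists for any Borel probability measure on a compact metric space. Set

$$f^{ab}(\omega)=\frac p{d\theta}\,O(\omega)\Lambda^{ab}O(\omega)^T,\qquad\omega\in\Omega .$$

The Haar average of $OPO^T$ is $(d/p)I$, so $\Gamma^{aa}(0)=I$.

The Haar average of $Q_u(OGO^T)$ is $\bar Q(G)$, for every $u$. Among the real and imaginary parts of the blocks of $\Lambda$, two equal $P$. Another $2d-2$ are skew-symmetric with square $-P$, and the rest are zero. By (9), their values of $(p+2)\bar Q$ add up to

$$2\Big(d^2+d-\frac{2d}p\Big)-(2d-2)\Big(d+\frac{2d}p\Big)=4d\Big(1-\frac dp\Big).$$

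By (21), the left side of the second identity in (20) is therefore

$$\frac\theta2\Big(\frac p{d\theta}\Big)^2\,\frac{4d(1-d/p)}{p+2}=\frac{\kappa_d}\theta,$$

as required.

To obtain a moving average, put, for integers $q\ge2$,

$$\Gamma_q(h)=\Big(1-\frac1q\Big)\Big(1-\frac{|h|}q\Big)_+\Gamma(h)+\frac1q\,\mathbf 1_{\{h=0\}}I_{2p}.$$

Its spectral density is $f_q=(1-1/q)\sigma_qf+I_{2p}/q$, where $\sigma_qf$ is a Fejér mean of $f$. This is a positive definite trigonometric polynomial. By matrix spectral factorization [14], it is the spectral density of a finite moving average.

The marginals remain $N(0,I_p)$. Every finite sample has a density, so $\hat\Sigma$ is almost surely invertible for $N\ge p+2$. The tapering preserves symmetry of the blocks when $d=1$, and independence of the classes when $d=2$. The samples therefore belong to $\mathcal C_d$.

As $q\to\infty$, we have $\Gamma_q\to\Gamma$ in $\ell^2$. Also $\sum_h\Gamma_q(h)=f_q(0)\to0$ by Fejér's theorem, since $f$ vanishes near zero. Hence the function (4) for $\Gamma_q$ tends to $\kappa_d/\theta$, uniformly in $u$. Choose $\theta$ close to one and then $q$ large, and apply Corollary 2.

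Finally, let $p<d$. Carry out the construction in dimension $d$, where $\kappa_d=0$, and keep the first $p$ coordinates. For $u$ supported on those coordinates, discarding the others cannot increase any of the three squared quantities in (3). So it cannot increase $K(u)$, and (b) holds in this case too.

Since $\mathcal E^{\rm av}\le\mathcal E^{\max}$, parts (a) and (b) give (6). ∎

### Proof of Corollary 7

In model (7),

$$\Gamma^{00}(h)=\psi^{|h|}A^h,\qquad \Gamma^{10}=B\Gamma^{00},\qquad\Gamma^{01}=\Gamma^{00}B^T,\qquad\Gamma^{11}=B\Gamma^{00}B^T .$$

Summing over $h$ gives $F^{00}=F^{11}=\frac{1-\psi^2}{1+\psi^2}I$ and $F^{01}+F^{10}=0$. This accounts for the first term of (8).

Next, $Q_u(\pm I)=p-1$, while $Q_u(G)=-1$ whenever $G$ is orthogonal and skew-symmetric. Therefore $\frac12\sum_{a,b}Q_u(\Gamma^{ab}(h))$ equals $(p-2)\psi^{2|h|}$ for even $h$ and $-2\psi^{2|h|}$ for odd $h$. Summing the two geometric series gives the second term. ∎

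### Proof of Corollary 8

By (9) and (15), $E\|M^\circ\|^2/(p+2)$ is the sum of $\bar Q(G)$ over all ordered pairs of training points, where $G$ is their cross-covariance. A point paired with itself contributes $p-1$.

Any cross-covariance of two $N(0,I_p)$ vectors is a contraction, so $\|G\|^2\le p$ and $\bar Q(G)\ge-1$. Each point is correlated with at most $4q+1$ others. Hence

$$E\|M^\circ\|^2\ge(p+2)(p-4q-2)N .$$

The proof of Theorem 6(a) now applies with $p-4q-2$ in place of $\kappa_d$. ∎
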